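# The range of the leading Lyapunov exponents in inhibitory networks of leaky and anti-leaky neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neurons whose voltage accelerates towards threshold can make an inhibitory spiking network chaotic. Mean-field theory assigns to each "anti-leaky" integrate-and-fire (XIF) neuron one positive Lyapunov exponent, no larger than the neuron's expansion rate. Here we determine how far the true exponents can depart from this estimate. We consider networks with instantaneous inhibitory pulses, $m$ XIF neurons with rates $g_1\ge\dots\ge g_m$, and any number of leaky neurons. We prove that on every trajectory without coinciding events, the $k$ largest exponents sum to at most $g_1+\dots+g_{2k}$, where $g_i=0$ for $i>m$. This holds for all sizes, wirings and weights. For $m\ge2$, these are the only constraints on the positive parts of the leading $m-1$ exponents. If drives, weights and leaky neurons may be chosen freely, every nonnegative list obeying them is attained to any accuracy, for almost all initial states in an open set. The constructed dynamics consist of small jitter around a periodic pattern. Twice the single neuron rate is also approached on unstable periodic orbits of homogeneous XIF networks with any given drive.

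## I. Introduction

Neurons exchange information by spikes, and shifting one spike shifts the later spikes of the neurons that receive it. Whether such shifts fade or grow decides how reliably a circuit repeats its activity and how quickly it separates similar inputs. The long-term growth rates are the Lyapunov exponents (LEs).

Inhibitory networks of leaky integrate-and-fire (LIF) neurons with instantaneous pulses have no positive LEs [2,3]. Networks of neurons that accelerate towards the spike can have many. Their spectra have been computed numerically, and they depend strongly on the spike onset [4,5]. Recent analytical work on full spectra concerns random rate networks [6].

Manz, Goedeke and Memmesheimer [1] introduced a tractable accelerating neuron, the XIF neuron, whose voltage perturbations grow at a constant rate $g$ between spikes. For mixed networks of LIF and XIF neurons they derived a mean-field estimate, in which each XIF neuron contributes the exponent

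$$\lambda_{\rm mf}=g\,(1-\rho/\rho_{\rm free}).\tag{1}$$

Here $\rho$ and $\rho_{\rm free}$ are the neuron's spike rates with and without inhibition. Together with its LIF counterpart, Eq. (1) gives the sum of all LEs exactly. It also approximates the individual LEs of simulated random networks. Ref. [1] concluded that the LEs mainly reflect single neuron properties and that typical growth rates are independent of network size.

The sum alone would allow a network to concentrate the expansion of all its XIF neurons in one direction. In the present article we show that a direction can collect the expansion of two neurons and no more:

$$\lambda_1+\dots+\lambda_k\le G_k:=g_1+\dots+g_{2k}.\tag{2}$$

We then construct networks showing that these inequalities describe the whole range of the leading exponents. We know of no earlier sharp bound on the positive LEs of such networks that is independent of size, wiring and weights.

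Sec. II describes the model. Sec. III proves Eq. (2), and Sec. IV states the converse. The constructions are carried out in the appendices.

## II. Mixed networks and their perturbations

### A. Neuron and network model

We use the model of ref. [1]. The voltages of $N$ neurons obey

$$\dot V_i=f_i(V_i)+h_i(V_i^-)\sum_{j\ne i}C_{ij}\sum_n\delta(t-t_{jn}),\qquad C_{ij}\le0,$$

where $t_{jn}$ are the spike times of neuron $j$ and $V_i^-$ is the voltage just before an input. A neuron that reaches the threshold $1$ spikes and is reset to $0$. There are two neuron types.

- **LIF neurons** have $f_i(V)=I_i-\gamma_iV$ with $I_i>\gamma_i>0$, and $h_i=1$.
- **XIF neurons** have $f_i(V)=I_i+g_iV$ with $I_i,g_i>0$. Their $h_i$ is the Heaviside function, so inputs at negative voltage have no effect. We require $|C_{ij}|<I_i/g_i$ and $V_i(0)>-I_i/g_i$, which keeps them above their unstable fixed point.

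The XIF neurons have the indices $1,\dots,m$, with $g_1\ge\dots\ge g_m$. We set $g_i=0$ for all $i>m$.

We call a trajectory *regular* if no input reaches a neuron together with another input, at the neuron's own spike time, or exactly at the step of $h_i$. On regular trajectories the linearized dynamics are defined.

Inhibition only lengthens interspike intervals, so spike rates are bounded. On a regular trajectory each voltage therefore stays in a compact interval on which

$$f_i>0,\qquad f_i'\le g_i.\tag{3}$$

Our upper bound uses nothing else about $f_i$. It applies to arbitrary continuously differentiable $f_i$ satisfying Eq. (3) with $g_i\ge0$. Examples are quadratic and exponential integrate-and-fire neurons with finite threshold and reset and suprathreshold drive.

### B. Lags and Lyapunov exponents

As in ref. [3], we measure perturbations in units of time. The *lag* of neuron $i$ is $x_i=-\delta V_i/f_i(V_i)$. It is constant during free evolution and through a reset, and at a spike it equals the delay of that spike.

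Suppose a spike of neuron $l$ lowers $V_i$ from $V^-$ to $V^+$. At the perturbed arrival time, the voltage deviates by $f_i(V^-)(x_l-x_i)$, both before and after the jump. Hence

$$x_i\mapsto x_l+a\,(x_i-x_l),\qquad a=\frac{f_i(V^-)}{f_i(V^+)}.\tag{4}$$

We call $a$ the *multiplier* of the input. An LIF neuron's lag moves towards that of the sender, and an XIF neuron's lag moves away from it.

The vector $\mathbf 1=(1,\dots,1)$ is a common time shift and gives the trivial LE. Let $\sigma_1(t)\ge\dots\ge\sigma_{N-1}(t)$ be the singular values of the evolution on $\mathbb R^N/\mathbb R\mathbf 1$. The nontrivial LEs $\lambda_1\ge\dots\ge\lambda_{N-1}$ are the limits of $t^{-1}\ln\sigma_i(t)$. We do not assume that these limits exist. All our statements hold for every limit point of the vector $(t^{-1}\ln\sigma_i(t))_i$.

## III. Limits on the growth of perturbations

### A. The pairing bound

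Think of the lags as points on a line. Their spread can grow only through the motion of the two outermost points. If neuron $i$ moved away from other points continuously at rate $g_i$, the spread would grow at most at rate $g_1+g_2$.

Eq. (4), however, acts in jumps, and in a large network arbitrarily many jumps occur in a short time. What prevents a fast cascade is that a neuron must recover from an input before it can pass on its amplified lag.

To treat several exponents at once, take $k$ perturbations and collect the $k$ lags of neuron $i$ in a point $\mathbf x_i\in\mathbb R^k$. For a finite set $P\subset\mathbb R^k$, define

$$D(P)=\max_{\mathbf p_\nu,\mathbf q_\nu\in P}\det(\mathbf p_1-\mathbf q_1,\dots,\mathbf p_k-\mathbf q_k).\tag{5}$$

The determinants occur with both signs, so $D$ is also their largest modulus. For $k=1$ it is the spread.

**Theorem 1.** *Consider a regular trajectory of an inhibitory network satisfying Eq. (3), and let $1\le k\le N-1$. Let $W$ bound the time that any neuron with $g_i>0$ needs to rise freely to threshold from any voltage it visits. Then*

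$$D(\{\mathbf x_i(t)\})\le e^{G_k(t+W)}\,D(\{\mathbf x_i(0)\})\qquad(t\ge0).\tag{6}$$

*In particular, $\lambda_1+\dots+\lambda_k\le G_k$.*

The next two subsections give the proof.

### B. Inputs as a queue

The phase $\phi_i=\int_0^{V_i}dV/f_i(V)$ increases at unit speed up to its threshold value $\tau_i$, the free period. An effective input sets it back by $\theta=\int_{V^+}^{V^-}dV/f_i(V)$. By Eq. (3),

$$\ln a=\int_{V^+}^{V^-}\frac{f_i'(V)}{f_i(V)}\,dV\le g_i\theta.\tag{7}$$

For bookkeeping, we give each neuron an initially empty queue. Each effective input enters it as a job of duration $\theta$. Jobs are served at unit speed in order of arrival. Let $w_i$ be the remaining work.

The sum $\phi_i+w_i$ is unchanged by inputs and is constant while $w_i>0$. It decreases at resets. It increases only while $w_i=0$, when it equals $\phi_i\le\tau_i$. Therefore

$$w_i\le\tau_i-\phi_i\tag{8}$$

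at all times. In particular, a neuron's queue is empty whenever it spikes.

Label each job with the value $\mathbf u=\mathbf x_l$ of its sender at the sending time. Define auxiliary points $\mathbf p_i$, starting at $\mathbf x_i(0)$. They rest while the queue is empty, and during the service of a job they obey

$$\dot{\mathbf p}_i=r\,(\mathbf p_i-\mathbf u),\qquad r=\frac{\ln a}{\theta}\le g_i.\tag{9}$$

A completed job applies exactly the map (4), and the jobs are completed in the right order. Thus $\mathbf p_i=\mathbf x_i$ whenever queue $i$ is empty. By Eq. (8), every label is at its creation a copy of one of the current points $\mathbf p_l$.

### C. Growth of volumes

Let $P(t)$ consist of the points $\mathbf p_i(t)$ and all labels created so far, and put $D(t)=D(P(t))$. Creating a label does not change $D$. Between the finitely many arrivals and completions in a bounded time interval, $D$ is a maximum of finitely many smooth functions. Its right derivative is thus the derivative of some determinant $F$ in Eq. (5) with $F=D$. If $F$ vanishes identically, there is nothing to estimate.

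Otherwise, regard the points as separate variables, and consider a moving point $\mathbf p_i$ that occurs in $F$. By adding or subtracting one column containing it, we remove it from all other columns. These remain differences of two points, so

$$F=\pm\det(\mathbf p_i-\mathbf q,\mathbf c_2,\dots,\mathbf c_k),$$

where $\mathbf q$ and the $\mathbf c_\nu$ do not involve $\mathbf p_i$. Let $F'$ be this expression with $\mathbf p_i$ replaced by the label $\mathbf u$ of the job in service. By Eq. (9), the motion of $\mathbf p_i$ contributes $r(F-F')$ to $\dot F$. Moreover,

$$0\le F-F'=\pm\det(\mathbf p_i-\mathbf u,\mathbf c_2,\dots,\mathbf c_k)\le D.$$

The left inequality holds because $F$ is maximal, and the right one by the definition of $D$. The contribution is therefore at most $g_iD$, whatever the sign of $r$. Since at most $2k$ different points occur in $F$, we obtain $\dot D\le G_kD$.

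At time $t$, we admit no further jobs and let the queues run empty. The points $\mathbf p_i$ then end at $\mathbf x_i(t)$. By Eq. (8), the neurons with $g_i>0$ finish within time $W$, and the others cannot increase $D$. This proves Eq. (6).

Finally, the differences $x_i-x_j$ span the dual of $\mathbb R^N/\mathbb R\mathbf 1$. Hence $D(\{\mathbf x_i\})$ is a norm of the exterior product of the $k$ perturbations. Eq. (6) gives $\sigma_1(t)\cdots\sigma_k(t)\le\text{const}\cdot e^{G_kt}$, and Eq. (2) follows. ∎

### D. Doubling in homogeneous networks

For XIF neurons with a common rate $g$, Theorem 1 gives $\lambda_1\le2g$, whereas Eq. (1) never exceeds $g$. The factor two is needed even for identical neurons, equal weights and fixed indegree.

**Proposition 2.** *Fix $g,I,\varepsilon>0$. There is a network of identical XIF neurons with rate $g$ and drive $I$, with fixed indegree and equal nonzero weights of modulus below $\varepsilon$, that has a regular periodic orbit with $\lambda_1>2g-\varepsilon$.*

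The network has two populations that hold each other below threshold, and the perturbation advances one while delaying the other. App. A gives the proof.

## IV. Networks with prescribed exponents

### A. Range of the leading exponents

Proposition 2 concerns one exponent on an unstable orbit. We now prescribe $m-1$ exponents at once, on a set of initial states of positive volume.

**Theorem 3.** *Let $m\ge2$, $g_1\ge\dots\ge g_m>0$ and $\varepsilon>0$. Suppose that $\ell_1\ge\dots\ge\ell_{m-1}\ge0$ satisfy*

$$\ell_1+\dots+\ell_k\le G_k\qquad(1\le k\le m-1).\tag{10}$$

*Then there is an inhibitory network of $m$ XIF neurons with these rates and suitable drives, together with finitely many suitable LIF neurons, with the following property. Almost every initial state in some nonempty open set has a regular trajectory, on which*

$$|\lambda_i-\ell_i|<\varepsilon\quad(i<m),\qquad|\lambda_m|<\varepsilon,\qquad\lambda_i<0\quad(i>m).$$

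Since $G_k$ is nondecreasing, Eq. (2) also holds for the positive parts $\lambda_i^+=\max(\lambda_i,0)$. The two theorems therefore match.

**Corollary 4.** *Fix $m\ge2$ and the rates $g_i$. Let the drives, the weights, the LIF neurons and the regular trajectory vary. The closure of the set of vectors $(\lambda_1^+,\dots,\lambda_{m-1}^+)$ is exactly the set of ordered nonnegative vectors satisfying Eq. (10). For equal rates $g$, this set is*

$$2g\ge\ell_1\ge\dots\ge\ell_{m-1}\ge0,\qquad\ell_1+\dots+\ell_{m-1}\le mg.$$

### B. Network architecture

The construction has three ingredients.

First, two XIF neurons that hold each other back generate the growth rates $g_1+g_2$ and $0$. Pairing neurons in this way yields the corners of the set (10). To reach the remaining points, we alternate long periods of pairing with shorter periods that turn the perturbations. Each direction then receives a prescribed share of the growth (App. B).

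Second, the wiring is fixed, so the changes of partner must be produced dynamically. We use LIF *relays*. Each fires once per period and hands the lag of one XIF neuron to another (App. C).

Third, the resulting periodic orbit is unstable. An LIF *clock* confines the trajectories near it by sending weak inputs when the XIF neurons are due to spike. An early neuron receives the input just after its reset, where it is slow, and is delayed more than a late one. This discontinuous correction bounds finite deviations but hardly affects infinitesimal ones (Apps. D and E).

## V. Discussion

We have determined the range of the leading $m-1$ positive LEs in the mixed networks of ref. [1]. The size independence observed there holds as a rigorous upper bound, also at finite times. Take the parameters of ref. [1], $g=0.1\,{\rm ms}^{-1}$, $I/g=2$ and $C=-0.2$, with initial XIF voltages of at least $-0.2$. Then $e^{gW}=5/3$ is admissible, and Eq. (6) shows that the spread of lags grows at most by the factor $2.8\,e^{2gt}$ in any network. With a single XIF neuron, the sum of all positive LEs is at most $g$.

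Individual LEs, in contrast, need not reflect individual neurons, even when $\rho/\rho_{\rm free}$ is small. For even $m$ and equal rates, apply Apps. C–E to a permanent pairing. The ratio $\rho/\rho_{\rm free}$ is then as small as we wish, so Eq. (1) predicts $m$ exponents near $g$. In fact half of them are near $2g$ and half are near $0$. For the computing scheme proposed in ref. [1], Theorem 3 shows that one can design the growth rates of the unstable directions as well as their number.

Eq. (2) has a static, symmetric counterpart in graph theory. The largest eigenvalue of a graph Laplacian is at most the sum of the two largest degrees [7], and Lew [8] extended this to $k$ eigenvalues and $2k$ degrees. Our setting is directed and time dependent, and the interactions are jumps that both attract and repel. The queue and the norm (5) deal with these features. For $k=1$ and LIF neurons only, Eq. (6) reduces to the averaging argument of ref. [3]. The use of norms on exterior powers is classical [9].

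The construction also builds on earlier ideas. Mixing exponents by turning perturbations goes back to Millionshchikov; ref. [10] develops its relation to majorization. Networks with prescribed periodic spike patterns were designed in ref. [11]. Confining an unstable system by discontinuous feedback is the mechanism of micro-chaos in digital control [12] and of chaotic sigma-delta quantizers [13].

The networks of Theorem 3 are highly structured. They use strongly driven XIF neurons and many fast LIF neurons close to rheobase, and their instability appears as small spike time jitter. They do not conflict with the accuracy of Eq. (1) in random networks. We have not determined the joint range including the $m$th exponent, nor the full range when the XIF drives are also fixed.

## Appendices

### A. Periodic orbits of homogeneous networks

We prove Proposition 2. Let $\tau$ be the free period. For integers $K\ge1$ and $L\ge2$, put $N=2K+2L$ and $d=\tau/(2L)$. Neuron $n$ receives input from the neurons $n-3,n-5,\dots,n-2K-1$, with indices modulo $N$. Choose the weight so that an input at phase $\tau-d$ sets the phase back to $\tau-3d$. The weight tends to zero with $d$, and the multiplier is $a=e^{2gd}$.

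There is a regular periodic orbit on which neuron $n$ fires at the times $nd$ modulo $Nd$. Indeed, its first input arrives at phase $(N-2K-1)d=\tau-d$. Each setback is recovered just as the next input arrives, and the spike follows $3d$ after the last input.

By Eq. (4), the lags $X_n$ of the successive network spikes obey

$$X_n=a^KX_{n-N}-(a-1)\sum_{\nu=0}^{K-1}a^\nu X_{n-3-2\nu}.$$

Since $N$ is even, $X_n=(-1)^ne^{\lambda nd}$ is a solution if

$$1=a^Ke^{-\lambda Nd}+(a-1)e^{-3\lambda d}\sum_{\nu=0}^{K-1}e^{2\nu d(g-\lambda)}.\tag{11}$$

Fix $\lambda_0\in(g,2g)$ with $\lambda_0>2g-\varepsilon$. As $d\to0$ and $2Kd\to s$, the last term at $\lambda=\lambda_0$ tends to $g\int_0^se^{(g-\lambda_0)u}du$. This exceeds $1$ for large $s$, because $g/(\lambda_0-g)>1$. Choose $K$ and $L$ accordingly. The right-hand side of Eq. (11) tends to zero as $\lambda\to\infty$, so there is a root $\lambda>\lambda_0$. It gives a Floquet multiplier $e^{\lambda Nd}$, and hence $\lambda_1\ge\lambda$. ∎

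### B. Sharing growth between directions

Apps. B–E prove Theorem 3. We fix, in this order, a period $T$, a number of time slots $S$, the leak $\gamma$ of the relays, and the strength $\omega$ of the clock input.

Call a matrix *good* for $T$ if its eigenvalues $\mu_i$, ordered by decreasing modulus, have the following property. The first $m$ numbers $T^{-1}\ln|\mu_i|$ differ by less than $\varepsilon$ from $\ell_1,\dots,\ell_{m-1},0$, and any further ones are negative. This is an open condition.

For a map $j:\{1,\dots,m\}\to\{1,\dots,m\}$, define

$$(E_jx)_i=g_i\,(x_i-x_{j(i)}).$$

The convex hull $\mathcal A$ of these matrices consists of all $A$ with zero row sums, nonpositive off-diagonal entries and $A_{ii}\le g_i$. A *schedule* is a finite product of matrices $e^{t_\nu A_\nu}$ with $A_\nu\in\mathcal A$ and $t_\nu\ge0$. Its duration is $\sum_\nu t_\nu$. Schedules fix $\mathbf 1$ and act on $Q=\mathbb R^m/\mathbb R\mathbf 1$, in which we fix a basis.

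**Lemma 5.** *There is a schedule that is good for its duration $T$ and uses only generators $E_j$.*

*Proof. Turning.* The matrix $g_m(\mathrm{Id}-\mathbf 1\mathbf 1^{\top}/m)$ lies in the interior of $\mathcal A$, relative to the matrices with zero row sums. It acts on $Q$ as a scalar. Every linear map of $Q$ is induced by a matrix with zero row sums. Hence $\mathcal A$ induces $g_m\mathrm{Id}+X$ for all small $X$, and schedules induce a positive multiple of every matrix exponential on $Q$. By polar decomposition, every map with positive determinant is a product of two exponentials. Schedules thus induce a positive multiple of every such map.

*Pairing.* Let $\boldsymbol\beta\in\mathbb R^{m-1}$ have the nonincreasing entries $\beta_k=g_{2k-1}+g_{2k}$. Let $\mathcal V$ be the finite set of vectors obtained from $\boldsymbol\beta$ by setting some entries to zero and permuting.

Given $\mathbf v\in\mathcal V$, let $j$ exchange the two neurons of each retained pair. If $m$ is odd and the unpaired entry $g_m$ is retained, set $j(m)=1$. Let $j$ fix all other neurons. Each pair gives a diagonalizable block with eigenvalues $\beta_k$ and $0$. A retained unpaired neuron adds the eigenvalue $g_m$, which differs from all others. So $E_j$ is diagonalizable, and its eigenvalues on $Q$ are the entries of $\mathbf v$.

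There is thus a map $Z$ with $ZE_jZ^{-1}=\operatorname{diag}\mathbf v$ on $Q$. Reversing one eigenvector if necessary, we may assume $\det Z>0$. By the turning step, there are constants $c>0$ and $t_0$ such that, for every $t\ge0$, a schedule of duration $t+t_0$ induces $c\,e^{t\operatorname{diag}\mathbf v}$.

*Sharing.* The vector $\boldsymbol\ell$ lies in the convex hull of $\mathcal V$. This is a standard fact on weak majorization [14]. To see it, take any $\mathbf y\in\mathbb R^{m-1}$ and let $y_1^*\ge y_2^*\ge\dots$ be the ordered positive parts of its entries. Rearrangement, summation by parts and Eq. (10) give

$$\mathbf y\cdot\boldsymbol\ell\le\sum_ky_k^*\ell_k\le\sum_ky_k^*\beta_k=\max_{\mathbf v\in\mathcal V}\mathbf y\cdot\mathbf v,$$

so no hyperplane separates $\boldsymbol\ell$ from $\mathcal V$.

Write $\boldsymbol\ell=\sum_{\mathbf v}\pi_{\mathbf v}\mathbf v$ as a convex combination, and concatenate the above schedules with times $\pi_{\mathbf v}t$. The result has duration $t+O(1)$ and induces a fixed positive multiple of $e^{t\operatorname{diag}\boldsymbol\ell}$. It is good for large $t$. By the Lie product formula, it can be approximated by schedules of the same duration with generators $E_j$ only. ∎

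### C. A spike pattern that executes the schedule

**Slots.** Divide $[0,T)$ into $S\ge3$ slots of length $\Delta=T/S$. Let $j_s$ be the map in force at the start of slot $s$, continued periodically in $s$. Put

$$\tau=\Delta/S,\qquad a_i=e^{g_i(\Delta-2\tau)},\qquad(B_sx)_i=x_{j_s(i)}+a_i\,(x_i-x_{j_s(i)}).$$

Then $B_s=\mathrm{Id}+\Delta E_{j_s}+O(\Delta^2)$, so $B=B_{S-1}\cdots B_0$ converges to the schedule as $S\to\infty$. Fix $S$ so large that $B$ is good and

$$(e^{g_1\Delta}-1)(1+2g_1/g_m)\le\tfrac12.\tag{12}$$

**XIF neurons.** We take $I_i=g_i/(e^{g_i\tau}-1)$, so that all free periods equal $\tau$. In the *reference pattern*, neuron $i$ fires at $s\Delta$ and at $s\Delta+\tau$. If $j_s(i)=i$, it continues to fire freely throughout the slot.

Otherwise, it receives one input at $s\Delta+3\tau/2$ from a relay assigned to the pair $(i,s\bmod S)$. The weight is

$$-\frac{I_i}{g_i}\,e^{g_i\tau/2}\,(1-1/a_i).$$

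Its modulus is at most $(I_i/g_i)(e^{g_i\Delta}-1)$, which is below $I_i/g_i$ by Eq. (12). The input has multiplier $a_i$ and sets the phase back by $\Delta-2\tau$. The next spike therefore occurs at $(s+1)\Delta$. All XIF spikes lie at multiples of $\tau$.

**Relays.** Relay $(i,s)$ is an LIF neuron with leak $\gamma$ and free period $T-\tau/4$. Its only input comes from neuron $j_s(i)$. Integrating its voltage shows that, after a spike at $t_0$, it fires at the first time $t$ with

$$e^{\gamma(t_0+T-\tau/4-t)}+q\sum_{t_0<t'<t}e^{\gamma(t'-t)}=1.\tag{13}$$

Here $t'$ runs over the input times, and $q=\gamma|C|/(I-\gamma)$ in terms of the relay's input weight and drive.

Choose $q>0$ so that Eq. (13) holds in the reference pattern with $t_0=s\Delta+3\tau/2$ and $t=t_0+T$. This is the first solution. Before $t_0+T-\tau/4$ the first term exceeds $1$, and from then until $t_0+T$ no input arrives and the left-hand side strictly decreases. The reference pattern is thus a periodic orbit.

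By implicit differentiation, the terms on the left of Eq. (13) are the derivatives of $t$ with respect to $t_0$ and the times $t'$. In the reference pattern, all terms except that of the last input sum to at most

$$\eta=e^{-\gamma\tau/4}+\frac{e^{-\gamma\tau}}{1-e^{-\gamma\tau}}.$$

The last input therefore has multiplier at most $\eta$, and $\eta\to0$ as $\gamma\to\infty$.

**Clock.** We add an LIF neuron without inputs and with period $\Delta+\omega$. It projects to XIF neuron $i$ with weight $-c_i$, where

$$c_i\left(\frac1{f_i(0)}+\frac1{f_i(1)}\right)=2\omega.$$

We represent $\mathbb R^N/\mathbb R\mathbf 1$ by setting the clock's lag to zero.

For $\omega=0$ the clock is uncoupled. Let $M$ be the matrix that evolves the lags along the reference orbit from $-\tau/4$ to $T-\tau/4$. It is invertible, since all multipliers are positive.

As $\gamma\to\infty$, the entries of $M$ remain bounded, because relay multipliers lie in $(0,1)$ and XIF multipliers are fixed. Just before firing, each relay replaces its lag by that of its sender, up to $O(\eta)$. Hence the relay columns of $M$ tend to zero and its XIF block tends to $B$. The eigenvalues of $M$ thus tend to those of $B$ together with zeros. Fix $\gamma$ so large that $M$ is good and

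$$(S+5)\,\eta\le\tfrac12\tanh(g_1\tau/2).\tag{14}$$

### D. Confinement by the clock

Now let $\omega>0$ be small. Constants in $O(\cdot)$ depend only on the parameters already fixed. The clock fires at $t_s=s(\Delta+\omega)$. Since $f_i(1)/f_i(0)=e^{g_i\tau}$, we have

$$\frac{c_i}{f_i(1)}=\omega-b_i,\qquad\frac{c_i}{f_i(0)}=\omega+b_i,\qquad b_i=\omega\tanh(g_i\tau/2).$$

By concavity of $\tanh$, $b_1/b_i\le g_1/g_m$.

Let $t_s+y_i$ be the time at which neuron $i$ would fire its first spike of slot $s$ without that slot's clock input. Let its relay, if there is one, fire at $t_s+\omega+3\tau/2+\xi_i$. We show by induction over the slots that

$$|y_i|\le2b_i,\qquad|\xi_i|\le2b_1,\tag{15}$$

as long as no $y_i$ is exactly zero.

**Initial states.** We start at time $-\tau/4$ near the reference state, with the clock due to fire at $0$. A small change of the clock's voltage only shifts the time origin. In Eq. (13), a relay's initial voltage is represented by the reference input history and a slightly shifted $t_0$. On a sufficiently small open set of initial states, these past times are within $\omega$ of their reference values, and $|y_i|<2b_i$ in slot $0$.

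**Clock input.** If $y_i>0$, the clock input arrives just below threshold and causes the setback $\omega-b_i+O(\omega^2)$. If $y_i<0$, it arrives just after the reset, at positive voltage, and causes the setback $\omega+b_i+O(\omega^2)$. The second spike of the slot therefore occurs at $t_s+\omega+\tau+z_i$, where

$$z_i=y_i-b_i\operatorname{sgn}y_i+O(\omega^2),\qquad|z_i|\le b_i+O(\omega^2).$$

**Relay spike.** By the induction hypothesis, each spike so far in a slot $s'$ lies within $4\omega$ of its reference time plus $s'\omega$. Eq. (13) involves only the slots $s-S,\dots,s$. All its spike times, including those of the initial history, thus lie within $(S+5)\omega$ of their reference times plus $(s+1)\omega$. For the last input this deviation is $z_{j_s(i)}$.

Eq. (13) is invariant under a common time shift. Linearizing it and using Eq. (14) gives

$$|\xi_i|\le|z_{j_s(i)}|+(S+5)\eta\,\omega+O(\omega^2)\le\tfrac32b_1+O(\omega^2).$$

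**Next slot.** If $j_s(i)=i$, the next value of $y_i$ is $z_i$. Otherwise, by Eq. (4), it is $\xi_i+a_i(z_i-\xi_i)+O(\omega^2)$. By Eq. (12), its modulus is at most

$$a_ib_i+2(a_i-1)b_1+O(\omega^2)\le\tfrac32b_i+O(\omega^2).$$

The $b_i$ are fixed positive multiples of $\omega$. For small $\omega$, Eq. (15) therefore persists for all times.

The only way in which such a trajectory can fail to be regular is that some $y_i$ vanishes. Before the first such event, the evolution is a local diffeomorphism, and $y_i$ is a function of the state with nonzero gradient. The exceptional initial states thus lie in countably many hypersurfaces and have measure zero.

### E. Exponents of the confined trajectories

On a confined regular trajectory, the clock inputs have multipliers $1+O(\omega)$. All other inputs reach each neuron in the reference order, with multipliers within $O(\omega)$ of their reference values. The matrix $J_n$ that evolves the lags through the $n$th period, of length $T+S\omega$, therefore satisfies

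$$J_n=M+O(\omega),$$

uniformly in $n$ and in the trajectory. A standard cone argument now transfers the spectrum of $M$ to the product $\Pi_n=J_n\cdots J_1$.

Let $R>0$ differ from the moduli of all eigenvalues of $M$. Let $U$ and $U'$ be the spectral subspaces for moduli above and below $R$, and put $k=\dim U$. Choose $\delta>0$ and norms such that

$$\|Mu\|\ge(R+\delta)\|u\|\ \text{ on }U,\qquad\|Mv\|\le(R-\delta)\|v\|\ \text{ on }U'.$$

Use the maximum of the two norms on $U\oplus U'$. For small $\omega$, we have $\|J_n-M\|\le\delta$. Each $J_n$ then maps the cone $\|v\|\le\|u\|$ into itself and expands its vectors by at least $R$. Since the cone contains $U$,

$$\sigma_k(\Pi_n)\ge\text{const}\cdot R^n.$$

A nonzero vector in $\Pi_n^{-1}U'$ stays outside the cone for all $n$ steps, since it could not leave the cone again. Its norm is thus always that of its $U'$ component, which grows at most by the factor $R$ per step. This subspace has codimension $k$, so

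$$\sigma_{k+1}(\Pi_n)\le\text{const}\cdot R^n.$$

We apply these bounds for finitely many values of $R$, just above and just below each eigenvalue modulus. The evolution within a period changes singular values only by bounded factors. As $\omega\to0$, all limit points of $t^{-1}\ln\sigma_i(t)$ therefore approach $T^{-1}\ln|\mu_i(M)|$, uniformly over the confined trajectories. Since $M$ is good, Theorem 3 follows. ∎
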